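\documentclass[lettersize,journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bh}{\widehat{\beta}}

\title{A Short Proof of the Parameter Norm Bound\\ for Overparameterized Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Ribeiro and Sch\"on on adversarial attacks in linear regression states that the minimum-norm interpolator of $n$ points with $m$ rotationally invariant features has norm $O(\sqrt{n/m})$ with exponentially high probability. We give a short, self-contained proof. The pseudo-inverse of a matrix with random unit rows is, up to a scalar, a conditional expectation of a Gaussian pseudo-inverse. This reduces the theorem to the moments of the chi distribution and Markov's inequality. No singular value estimate, covering argument or concentration theorem is used. With dimension-free constants, the printed statement needs two corrections: its denominator must be positive, and noisy labels must rarely fall on short regressors. We prove that both are necessary, so the proof covers every class of rotationally invariant distributions for which the bound is true. For Gaussian and spherical features it gives the optimal range of the constant in the denominator.
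\end{abstract}

\section{Introduction}

The damage that an adversary can do to a linear predictor is governed by the norm of its parameter vector. Ribeiro and Sch\"on~\cite{RS} use this to explain why additional features can improve robustness to $\ell_2$ attacks. Their main theorem~\cite[Theorem~5]{RS} concerns the minimum-norm interpolator $\bh$ of $n$ points with $m>n$ features, for a true parameter of norm $r$ and noise of variance $\sigma^2$. It assumes sub-Gaussian noise and sub-Gaussian, rotationally invariant regressors. It asserts that there are $c,C>0$ such that, for $0<t<\sqrt{m/n}$,
\begin{equation}\label{eq:RS}
\Prob\left(\|\bh\|_2\le r\frac{1+t}{\sqrt{m/n}}+\sigma\frac{1+t}{C\sqrt{m/n}-1}\right)\ \ge\ 1-2e^{-ct^2n}.
\end{equation}
The constants must be understood as independent of the dimensions. Otherwise $c=(\log 2)/m$ makes~\eqref{eq:RS} hold trivially.

The argument in~\cite{RS} imports three concentration theorems from~\cite{HDP}: one for singular values, one for random projections and one for the norm of the noise. The first is there to control the pseudo-inverse of the design matrix on all vectors at once. The estimator applies the pseudo-inverse to just one noise vector, however, and that vector is independent of the directions of the regressors. For a Gaussian design, the length of the result has an explicit distribution. We transfer its moments to every rotationally invariant design by Jensen's inequality.

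The statement of~\cite{RS} is not correct exactly as printed. Some distributions satisfy its hypotheses and violate~\eqref{eq:RS}, and the inequality has to be restricted to $C\sqrt{m/n}>1$. We therefore prove it under a hypothesis that is both necessary and sufficient.

\subsection*{Contributions}
\begin{enumerate}
\item We give an \emph{elementary proof} of~\eqref{eq:RS}, for the whole range of $t$ and with explicit constants. It consists of Sections~\ref{sec:prelim} and~\ref{sec:main}.
\item We show that \emph{no generality is lost}:
\begin{enumerate}
\item Section~\ref{sec:example} shows that neither correction can be omitted.
\item Section~\ref{sec:assumption} shows that our hypothesis follows from the case $n=1$ of~\eqref{eq:RS} itself.
\item The same section verifies the hypothesis for Gaussian and spherical features, the two examples named in~\cite{RS}. There every $C<1$ is admissible, while $C\ge1$ fails for Gaussian features.
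\end{enumerate}
\end{enumerate}

\section{Problem formulation}

The training data are $n$ independent samples from the model
\begin{equation}\label{eq:model}
y_i=x_i^\T\beta+\epsilon_i,\qquad (x_i,\epsilon_i)\sim P_x\times P_\epsilon,
\end{equation}
where $\beta\in\R^m$ has norm $\|\beta\|_2=r$ and the noise has mean zero and variance $\sigma^2$. Throughout, $m>n$ and $P_x$ is \emph{rotationally invariant}: $Qx_i\sim x_i$ for every orthogonal matrix $Q$. Let $X\in\R^{n\times m}$ have rows $x_i^\T$. The \emph{minimum-norm solution} is
\[
\bh=(X^\T X)^\dagger X^\T y=X^\dagger y.
\]
Recall that if a matrix $A$ has linearly independent rows, then $A^\dagger=A^\T(AA^\T)^{-1}$, and $A^\dagger w$ is the shortest solution $v$ of $Av=w$.

A subscript on $\E$ or $\Prob$ lists the variables being averaged, the others being held fixed. For a random vector $V$ we write $\|V\|_{L^k}=(\E\|V\|_2^k)^{1/k}$.

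\section{Adversarial risk and the parameter norm}

We first recall why a bound on $\|\bh\|_2$ is a statement about robustness. For a fresh sample $(x_0,y_0)$, the risk and the $\ell_p$-adversarial risk are
\[
R=\E_{x_0,y_0}\big(y_0-x_0^\T\bh\big)^2,\qquad
R_p^{\rm adv}=\E_{x_0,y_0}\max_{\|\Delta x\|_p\le\delta}\big(y_0-(x_0+\Delta x)^\T\bh\big)^2 .
\]
Let $1/p+1/q=1$. By duality of norms, $\Delta x^\T\bh$ ranges over the interval with endpoints $\pm\delta\|\bh\|_q$. The maximum therefore equals $(|y_0-x_0^\T\bh|+\delta\|\bh\|_q)^2$, as in~\cite[Lemma~1]{RS} and, for $p=2$, in~\cite{JSH}. Dropping the cross term gives the first inequality below, and Minkowski's inequality gives the second:
\begin{equation}\label{eq:adv}
R+\delta^2\|\bh\|_q^2\ \le\ R_p^{\rm adv}\ \le\ \big(\sqrt R+\delta\|\bh\|_q\big)^2 .
\end{equation}
Thus, on the event in~\eqref{eq:RS}, an $\ell_2$ adversary raises the root mean square error by an amount that vanishes as $m/n\to\infty$ with $t,r,\sigma,\delta$ fixed.

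\section{The norm of the minimum-norm solution}

\subsection{Motivating example: short regressors}\label{sec:example}

Take $\beta=0$ and let the $\epsilon_i$ be random signs. Let $x=\rho u$, where $u$ is uniform on the unit sphere and, independently, $\rho^2$ equals $1$ or $2m-1$ with equal probability. Then $x$ is rotationally invariant with identity covariance. It is also sub-Gaussian, uniformly in $m$. Indeed, for a standard Gaussian vector $g$ and any $v\in\R^m$,
\[
\E(v^\T g)^{2j}=\E\|g\|_2^{2j}\;\E(v^\T u)^{2j}\ge m^j\,\E(v^\T u)^{2j},
\]
so the even moments of $v^\T x$ are at most those of $\sqrt2\,v^\T g$, and its odd moments vanish.

With probability $1-2^{-n}\ge1/2$, some $x_i$ has length one. Since $\bh$ interpolates the data, we then have $1=|x_i^\T\bh|\le\|\bh\|_2$. Given any $c,C>0$, choose $n$ with $2e^{-cn}<1/2$, set $t=1$ and let $m\to\infty$. The upper bound on $\|\bh\|_2$ in~\eqref{eq:RS} tends to zero, so~\eqref{eq:RS} fails.\footnote{The gap is in the proof of~\cite[Lemma~6]{RS}. A lower bound $\sqrt n-C(\sqrt m+t)$ on the singular values is squared there, although it is negative when $m/n$ is large.}

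The example points to the relevant quantity, which is the noise relative to the length of the regressor. We define the \emph{normalized noise} $z\in\R^n$ by
\begin{equation}\label{eq:z}
z_i=\frac{\sqrt m\,\epsilon_i}{\sigma\|x_i\|_2},\qquad\text{with } z_i=0\text{ if }\sigma\|x_i\|_2=0 .
\end{equation}
For features on the sphere of radius $\sqrt m$, this is simply $\epsilon_i/\sigma$.

The restriction $C\sqrt{m/n}>1$ is needed even for standard Gaussian features. Keep $\beta$ and the noise as above, and take $m=n+1$ and $t=1$. If $C<1$, the upper bound in~\eqref{eq:RS} is negative for large $n$. If $C\ge1$, it is at most $2/(\sqrt{1+1/n}-1)\le5n$. By Eq.~\eqref{eq:invchi} below, $\|\bh\|_2\sim\sqrt n/\chi_2$. This exceeds $5n$ with probability $1-e^{-1/(50n)}$, which is larger than $2e^{-cn}$ for large $n$.

\subsection{Preliminaries}\label{sec:prelim}

By rotational invariance we may write $x_i=\rho_iu_i$, where $\rho_i=\|x_i\|_2$ and the $u_i$ are independent uniform unit vectors, independent of the lengths and the noise. Let $U$ have rows $u_i^\T$. They are linearly independent almost surely. If all $\rho_i>0$, dividing the $i$-th equation of $X\bh=y$ by $\rho_i$ gives
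\begin{equation}\label{eq:decomp}
\bh=U^\dagger U\beta+\frac{\sigma}{\sqrt m}\,U^\dagger z,\qquad\text{with $z$ independent of $U$.}
\end{equation}

For real $d>0$, let $\chi_d$ be a chi variable with $d$ degrees of freedom. Its moments are $\E\chi_d^k=2^{k/2}\Gamma(\frac{d+k}2)/\Gamma(\frac d2)$ for $k>-d$. In particular $\E\chi_d^2=d$. For real $k\ge2$, the formula gives the equality in
\begin{equation}\label{eq:chi}
d^{k/2}\ \le\ \E\chi_d^k\ =\ \frac1{\E\chi_{d+k}^{-k}}\ \le\ (d+k)^{k/2},
\end{equation}
and the two inequalities are Jensen's inequality for $s\mapsto s^{k/2}$ and $s\mapsto s^{-k/2}$.

\subsection{Non-asymptotic bound for the parameter $\ell_2$-norm}\label{sec:main}

\begin{theorem}\label{thm:main}
Consider the model~\eqref{eq:model} with rotationally invariant regressors. Suppose that, for some $K\ge1$ and $\theta\in(0,1]$,
\begin{equation}\label{eq:H}
\E\exp\big(\theta\min\{z_1^2,m\}\big)\le\exp(\theta K^2).
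\end{equation}
Fix any $C\in(0,1/K)$ and set $c=\theta(1-C^2K^2)/12$. If $C\sqrt{m/n}>1$ and $0<t<\sqrt{m/n}$, then with probability at least $1-2e^{-ct^2n}$,
\[
\|\bh\|_2\le(1+t)B,\qquad\text{where}\quad B=\frac r{\sqrt{m/n}}+\frac\sigma{\sqrt{C^2m/n-1}} .
\]
In particular~\eqref{eq:RS} holds, because $\sqrt{s^2-1}\ge s-1$ for $s\ge1$.
\end{theorem}

Condition~\eqref{eq:H} says that the normalized noise, truncated at $\sqrt m$, is sub-Gaussian. It replaces both sub-Gaussian assumptions of~\cite{RS}. The proof uses one lemma, which bounds the two terms of~\eqref{eq:decomp}.

\begin{lemma}\label{lem:moments}
For fixed $v\in\R^m$ and $w\in\R^n$, and for real $k$ with $2\le k<m-n$,
\[
\|U^\dagger Uv\|_{L^k}\le\sqrt{\frac{n+k}m}\;\|v\|_2,\qquad
\|U^\dagger w\|_{L^k}\le\sqrt{\frac m{m-n-k}}\;\|w\|_2 .
\]
\end{lemma}

\begin{proof}
The matrix $\Phi=U^\dagger U$ is an orthogonal projector of rank $n$. By rotational invariance, $\E\|\Phi v\|_2^k=\kappa\|v\|_2^k$ with $\kappa$ independent of $v$. Averaging over an independent standard Gaussian $v$ gives $\E\chi_n^k=\kappa\,\E\chi_m^k$. The first bound now follows from~\eqref{eq:chi}.

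For the second, let $D$ be diagonal with independent $\chi_m$ entries, independent of $U$. Then $G=DU$ is a standard Gaussian matrix and $G^\dagger=U^\dagger D^{-1}$. Hence
\begin{equation}\label{eq:key}
\E_D\big[G^\dagger w\big]=\big(\E\chi_m^{-1}\big)\,U^\dagger w .
\end{equation}
Jensen's inequality gives $\E\chi_m^{-1}\ge m^{-1/2}$ and, applied to~\eqref{eq:key}, $\|U^\dagger w\|_{L^k}\le\sqrt m\,\|G^\dagger w\|_{L^k}$.

Since $QG\sim G$ for orthogonal $Q$, we have $G^\dagger w\sim\|w\|_2\,G^\dagger e_1$. Let $g_1,\dots,g_n$ be the rows of $G$, and let $P$ project onto the orthogonal complement of $g_2,\dots,g_n$. The vector $G^\dagger e_1$ is the shortest one in the range of $P$ whose inner product with $g_1$ is $1$. Its length is therefore $1/\|Pg_1\|_2$. As $P$ has rank $m-n+1$ and is independent of $g_1$,
\begin{equation}\label{eq:invchi}
\|G^\dagger w\|_2\sim\|w\|_2/\chi_{m-n+1}.
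\end{equation}
Finally, $\E\chi_{m-n+1}^{-k}\le(m-n-k)^{-k/2}$ by~\eqref{eq:chi} with $d=m-n+1-k$.
\end{proof}

It remains to choose the order $k$ of the moment.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\eta=(1-C^2K^2)/4$ and $k=\eta\,t(1+t)\,n$. If $k<2$, then $ct^2n\le k/3<\log2$ and there is nothing to prove. So let $k\ge2$. From $t(1+t)n<2m$ we get $m-k>C^2K^2m$. Together with $C^2m>n$, this yields
\begin{equation}\label{eq:room}
K^2n+k<m,\qquad m-n-k>K^2(C^2m-n)>0 .
\end{equation}

By the first inequality in~\eqref{eq:room}, $\|z\|_2^2>K^2n+k$ implies $\sum_i\min\{z_i^2,m\}>K^2n+k$. Markov's inequality, independence and~\eqref{eq:H} then give
\begin{equation}\label{eq:fail1}
\Prob\big(\|z\|_2^2>K^2n+k\big)\le e^{-\theta(K^2n+k)}\,e^{\theta K^2n}=e^{-\theta k}\le e^{-ct^2n}.
\end{equation}

Now condition on lengths and noise for which $\|z\|_2^2\le K^2n+k\le K^2(n+k)$. By~\eqref{eq:decomp}, Lemma~\ref{lem:moments} and~\eqref{eq:room}, the conditional $L^k$-norm satisfies\footnote{If some $x_i$ vanish, delete those samples before applying~\eqref{eq:decomp} and the lemma. This changes neither $\bh$ nor $\|z\|_2$, and the bounds of the lemma are increasing in $n$. If all $x_i$ vanish, then $\bh=0$.}
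\begin{equation}\label{eq:moment}
\|\bh\|_{L^k}\le r\sqrt{\frac{n+k}m}+\frac{\sigma\|z\|_2}{\sqrt{m-n-k}}
\le\sqrt{1+\frac kn}\;B\le\Big(1+\frac t2\Big)B .
\end{equation}
The last step uses $\eta\le1/4$. By Markov's inequality again,
\begin{equation}\label{eq:fail2}
\Prob_U\big(\|\bh\|_2>(1+t)B\big)\le\Big(1-\frac t{2(1+t)}\Big)^k\le e^{-\eta t^2n/2}\le e^{-ct^2n}.
\end{equation}
Adding~\eqref{eq:fail1} and~\eqref{eq:fail2} completes the proof.
\end{proof}

\subsection{Scope of the assumption}\label{sec:assumption}

The next two propositions are not used in the proof above. They identify the distributions to which it applies, and are proved in the Appendix.

\begin{proposition}[Necessity]\label{prop:nec}
Fix $P_x$, $P_\epsilon$ and $c,C>0$. Suppose that~\eqref{eq:RS} holds for $n=1$, $\beta=0$ and all $0<t<\sqrt m$, provided that $C\sqrt m>1$. Then~\eqref{eq:H} holds with $K$ and $\theta$ depending only on $c$ and $C$.
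\end{proposition}

Consider any class of pairs $(P_x,P_\epsilon)$, in any dimensions, with $P_x$ rotationally invariant. By Theorem~\ref{thm:main} and Proposition~\ref{prop:nec}, the following are equivalent:
\begin{enumerate}
\item There are $c,C>0$ such that~\eqref{eq:RS} holds throughout the class, for all $\beta$, all $n<m$ with $C\sqrt{m/n}>1$ and all $0<t<\sqrt{m/n}$.
\item There are $K\ge1$ and $\theta\in(0,1]$ such that~\eqref{eq:H} holds throughout the class.
\end{enumerate}
No correct version of~\cite[Theorem~5]{RS} can therefore admit more distributions than Theorem~\ref{thm:main}. The condition is also easy to check.

\begin{proposition}[Standard cases]\label{prop:suff}
Let the noise be sub-Gaussian, with $\sigma>0$ and $\E\exp(a\epsilon_1^2/\sigma^2)\le2$ for some $a\in(0,1]$.
\begin{enumerate}
\item If $\Prob(\|x_1\|_2^2<bm)\le e^{-bm}$ for some $b\in(0,1]$, then~\eqref{eq:H} holds with $\theta=ab$ and $K^2=(\log3)/(ab)$.
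\item Let $x_1$ be standard Gaussian or uniform on the sphere of radius $\sqrt m$. For every $C\in(0,1)$, the conclusion of Theorem~\ref{thm:main} holds with some $c>0$ depending only on $a$ and $C$.
\end{enumerate}
\end{proposition}

By Section~\ref{sec:example}, the second statement does not extend to any $C\ge1$.

The proof of Theorem~\ref{thm:main} also gives a bound when~\eqref{eq:H} fails. Put $\widehat\sigma=\sigma\|z\|_2/\sqrt n$. Take $K=1$, omit~\eqref{eq:fail1} and replace $\sigma$ by $\widehat\sigma$ in $B$. Then~\eqref{eq:moment} and~\eqref{eq:fail2} hold for all values of the lengths and the noise. Hence~\eqref{eq:RS}, with $\widehat\sigma$ in place of $\sigma$, holds for \emph{every} rotationally invariant design and with no tail assumption. Here $C<1$ is any constant with $C\sqrt{m/n}>1$, and $c=(1-C^2)/12$.

\section{Discussion}

\subsection{Related work}

\paragraph{Proofs through singular values}
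The split of $\bh$ into a projected signal and a noise term is the one used in~\cite{RS}. That paper continues with Theorem~4.6.1, Lemma~5.3.2 and Theorem~3.1.1 of~\cite{HDP}, whose proofs involve a covering argument, concentration on the sphere and Bernstein's inequality. The singular value step can be repaired with known results. For regressors of constant length one can use~\cite[Theorem~5.58]{V12}, which is proved by covering and decoupling; see also Barzilai and Shamir~\cite[Theorem~11]{BS}. Tsigler and Bartlett~\cite[Lemma~6]{TB} treat random lengths under a small-ball condition, and the condition in Proposition~\ref{prop:suff} is of the same kind as theirs. In the present proof, Lemma~\ref{lem:moments} replaces both the singular value theorem and the projection theorem, and the single line~\eqref{eq:fail1} replaces the noise theorem.

\paragraph{Gaussian features}
Belkin, Hsu and Xu~\cite[Theorem~2]{BHX} prove concentration of $\|\bh-\beta\|_2^2$ by combining tail bounds for projections, quadratic forms, extreme singular values and chi-squared variables. Koehler et al.~\cite{KZSS} bound the norm of the interpolator through the Gaussian min-max theorem. The law~\eqref{eq:invchi} is a classical property of the Wishart distribution~\cite[Section~3.2]{Muirhead}, and we have included its standard derivation. It is applied to interpolation in~\cite{BHX,Muthukumar}. Halko, Martinsson and Tropp~\cite{HMT} obtain tail bounds for Gaussian pseudo-inverses from inverse chi-squared moments and Markov's inequality, as we do. The reduction of a random projection to chi variables is also standard; see Dasgupta and Gupta~\cite{DG}.

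\paragraph{Comparison with Gaussian matrices}
Factoring a Gaussian matrix and averaging out one factor by Jensen's inequality is a known device. Our model for it is Tropp's comparison principle~\cite{Tropp} for convex functions of a random orthonormal frame. In~\eqref{eq:key} we average the pseudo-inverse, which is linear in the reciprocal row lengths. He and Cheng~\cite[Appendix~A]{HC} relate square spherical and Gaussian matrices by conditioning on row lengths, and also use the inverse chi law. El Karoui~\cite{ElK} shows that, for elliptical data, the limits of quadratic forms in an inverse sample covariance matrix depend on the law of the lengths. What we add is the use of~\eqref{eq:key} to obtain~\eqref{eq:RS} from a single moment of $\bh$, together with the exact condition~\eqref{eq:H}.

\subsection{Limits of the method}

The argument relies on rotational invariance, which is a hypothesis of the theorem in~\cite{RS}. The singular value results cited above do not need it, and they also cover noise that depends on the design. Our proof is shorter because it does not establish these stronger facts.

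\section{Conclusion}

The bound~\eqref{eq:RS} follows from the identity~\eqref{eq:key}, the moments of the chi distribution and two applications of Markov's inequality. For rotationally invariant features, it holds with dimension-free constants exactly when the truncated normalized noise is uniformly sub-Gaussian. In that case~\eqref{eq:adv} shows that the effect of an $\ell_2$ adversary vanishes as features are added. If short regressors with noisy labels are common, the effect can persist for any number of features.

\appendices
\section{Additional Proofs}

\subsection{Proof of Proposition~\ref{prop:nec}}

We may assume $\sigma>0$, since otherwise $z_1=0$. We may also assume $c,C\le1$, since decreasing them weakens the hypothesis. Put $A=2/C$ and $Z=\min\{|z_1|,\sqrt m\}$. We claim that
\[
\Prob\big(Z>A(1+t)\big)\le2e^{-ct^2}\qquad\text{for all }t>0 .
\]
The event is empty unless $\sqrt m>A(1+t)$. In that case $t<\sqrt m$ and $C\sqrt m-1\ge\sqrt m/A>0$. For $n=1$ and $\beta=0$ we have $\|\bh\|_2=\sigma|z_1|/\sqrt m$, so the claim follows from~\eqref{eq:RS}.

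Consequently $T=\max\{Z/A-1,0\}$ satisfies
\[
\E e^{cT^2/2}\le1+\int_0^\infty ct\,e^{ct^2/2}\cdot2e^{-ct^2}\,dt=3 .
\]
Set $\theta=c/(4A^2)$. From $Z^2\le2A^2(1+T^2)$ we get $\E e^{\theta Z^2}\le3e^{c/2}<e^2$. This is~\eqref{eq:H} with $K^2=2/\theta$.\qed

\subsection{Proof of Proposition~\ref{prop:suff}}

Write $Y=\min\{z_1^2,m\}$. If $\|x_1\|_2^2\ge bm$, then $Y\le\epsilon_1^2/(b\sigma^2)$. On the complementary event we use $Y\le m$. Therefore
\begin{equation}\label{eq:three}
\E e^{abY}\le2+e^{abm}e^{-bm}\le3,
\end{equation}
which proves the first statement.

For the second, the sphere satisfies the small-ball condition with $b=1/4$ trivially. So does the Gaussian distribution, because
\[
\Prob(\chi_m^2<m/4)\le e^{m/4}\,\E e^{-\chi_m^2}=e^{m/4}\,3^{-m/2}\le e^{-m/4}.
\]
Given $C\in(0,1)$, take $K=C^{-1/2}\in(1,1/C)$. Put $\Delta=(K^2-1)/2$ and $m_0=2+2/\Delta$. For $m\ge m_0$, both distributions satisfy
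\[
\E Y\le m\,\E\|x_1\|_2^{-2}\le\frac m{m-2}\le K^2-\Delta .
\]
Let $s=\min\{1,ab\Delta/3\}$ and $\theta=sab$. Comparing power series gives $e^{sv}\le1+sv+s^2e^v$ for $v\ge0$. With $v=abY$ and~\eqref{eq:three}, we obtain
\[
\E e^{\theta Y}\le1+\theta(K^2-\Delta)+3s^2\le1+\theta K^2\le e^{\theta K^2}.
\]
Theorem~\ref{thm:main} thus applies for all $m\ge m_0$. Finally, decrease $c$ if necessary so that $c\le(\log2)/m_0$. For $m<m_0$ we then have $1-2e^{-ct^2n}<0$, because $t^2n<m$, and the conclusion holds trivially.\qed

\end{document}
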